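\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}^n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Structured phase retrieval without a warm start:\\
A square law for all semidefinite regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal whose structure is captured by a convex regularizer can be recovered from about $m_0$ Gaussian linear measurements, where $m_0$ is the squared Gaussian width of the descent cone. If only magnitudes are recorded, projected gradient descent still needs just $O(m_0)$ measurements, provided it starts near the signal. Efficient ways to find such a start have been known only for special structures. For sparse signals they take about $m_0^2$ measurements, and this is believed to be necessary. We prove that sparsity is essentially the worst case. For \emph{every} regularizer given by a linear or second-order cone program of size $N$, the signal can be recovered in polynomial time from $O(m_0^2\log^6N)$ measurements, with no initial guess. For \emph{every} regularizer given by a semidefinite program, $O_\epsilon(m_0^2N^{\epsilon})$ measurements suffice in polynomial time, and $O(m_0^2\log^7N)$ in quasi-polynomial time. The same bounds hold for approximate recovery from noisy or quantized measurements and for structured principal component analysis. The algorithm extracts from the conic program a short list of low-degree polynomials, one of which must be unusually large at the signal. Access to the program is essential: given only projections onto the constraint set, nearly as many measurements as the ambient dimension may be needed even when $m_0$ is polylogarithmic.
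\end{abstract}

\section{Introduction}

Phase retrieval asks for a signal $x\in\R^n$ given the quadratic measurements
\begin{equation}\label{meas}
y_r=\ip{a_r}{x}^2,\qquad r=1,\dots,m.
\end{equation}
We take the $a_r$ to be independent standard Gaussian vectors. When measurements are expensive one wants $m\ll n$, and compensates with prior knowledge, expressed through a regularizer $\cR$.

For linear measurements a single theory covers all convex regularizers. A convex program recovers $x$ once $m$ exceeds a geometric quantity $m_0$ that depends on $\cR$ and $x$ \cite{CRPW,ALMT}. Soltanolkotabi \cite{Sol} showed that this theory survives the loss of signs \emph{locally}: with $O(m_0)$ measurements \eqref{meas}, projected gradient descent converges to $x$ from any point at a small constant relative distance. That paper does not construct the starting point.

The starting point is where the difficulty lies. For $s$-sparse signals and the $\ell_1$ norm, $m_0\asymp s\log(en/s)$, while efficient algorithms use about $s^2\log n$ measurements \cite{LV,CLM}. There is good evidence that the square cannot be avoided \cite{AV,BB20}. These algorithms rely on the fact that a sparse vector has a large coordinate. A general regularizer has no distinguished coordinates, and we know of no efficient guarantee for it better than $m\asymp n$, which ignores the structure. This leaves a basic question:
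\begin{quote}
\emph{If a structure can be exploited efficiently from $m_0$ linear measurements, how many measurements does it take to exploit it efficiently without the signs?}
\end{quote}
The answer need not be bounded by any polynomial in $m_0$ and $\log n$. Indeed, we show that it is not when the regularizer is a black box.

Our main result answers the question for all regularizers that can be written as a linear, second-order cone or semidefinite program. If the program has size $N$, the following number of measurements suffices.
\begin{center}
\begin{tabular}{lll}
\hline
Description of the regularizer & Measurements & Time\\
\hline
linear or second-order cone & $O(m_0^2\log^6N)$ & $N^{O(1)}$\\
semidefinite & $O_\epsilon(m_0^2N^\epsilon)$ & $N^{O(1/\epsilon)}$\\
semidefinite & $O(m_0^2\log^7N)$ & $N^{O(\log N)}$\\
\hline
\end{tabular}
\end{center}
One algorithm handles all cases. Its input is the conic program and the data, and it assumes no sparsity, symmetry or incoherence. Up to the factors shown, the $s^2$ barrier is therefore the largest gap that any such structure can produce.

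The proof turns a method for proving lower bounds into an algorithm. A small $m_0$ means that the conic program certifies a strong upper bound on a random linear function. Recent work on semidefinite extension complexity \cite{KL,PP} shows that smoothed certificates are close to low-degree sums of squares. We use the \emph{error} of this approximation. It is a polynomial with small coefficients, yet it must be large in the direction of every admissible signal, since otherwise it would certify a false inequality. The entries of the error can be computed by one semidefinite program, and they take over the role that coordinates play for sparse signals.

\section{Projected gradient descent and the missing initialization}

As in \cite{Sol}, the value $\cR(x)$ is taken as known, and the constraint set
\[
\cK=\{z\in\R^n:\cR(z)\le\cR(x)\}
\]
is assumed closed. With $\mathcal P_{\cK}$ the Euclidean projection, the amplitude-based projected Wirtinger flow is
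\begin{equation}\label{pwf}
z_{\tau+1}=\mathcal P_{\cK}\Big(z_\tau-\frac1m\sum_{r=1}^m\big(|\ip{a_r}{z_\tau}|-\sqrt{y_r}\big)\operatorname{sgn}(\ip{a_r}{z_\tau})\,a_r\Big).
\end{equation}
We use its local guarantee in the following form; $m_0$ is defined in the next section. Throughout, $c$ and $C$ denote positive numerical constants whose values may change from line to line.

\begin{theorem}[{\cite[Theorem 5.3 of the arXiv version, and its proof]{Sol}}]\label{local}
There is a numerical constant $\epsilon_0\in(0,1)$ such that if $m\ge Cm_0$, the following holds with probability at least $1-9e^{-cm}$. For every $z_0\in\cK$ with $\|z_0-x\|\le\epsilon_0\|x\|$, the iterates \eqref{pwf} obey $\|z_\tau-x\|\le(2/3)^\tau\|z_0-x\|$.
\end{theorem}

Our task is to find such a point $z_0$.

\section{Measures for statistical and computational resources}

Let $\cB$ be the unit ball of $\R^n$, and let $g$ denote a standard Gaussian vector in $\R^n$.

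\begin{definition}[Widths]
Let $\mathcal C$ be the smallest closed cone containing $\cK-x$. Set
\[
m_0=\max\Big\{1,\ \Big(\E\max_{h\in\mathcal C\cap\cB}\ip gh\Big)^2\Big\}.
\]
For a compact set $\cT\subset\cB$, set $w(\cT)=1+\E\max_{z\in\cT}|\ip gz|$.
\end{definition}

Suppose $\|x\|=1$. Every $z\in\cK\cap\cB$ has $z-x\in\mathcal C\cap2\cB$. Bounding $|\ip gz|$ by $|\ip gx|$ plus the maxima of $\ip g{z-x}$ and $\ip{-g}{z-x}$ gives
\begin{equation}\label{wm0}
w(\cK\cap\cB)\le2+4\sqrt{m_0}\le6\sqrt{m_0}.
\end{equation}

\begin{definition}[Semidefinite description]
A set $\cT\subset\R^n$ has a \emph{description of size $N$ and block size $b$} if
\[
\cT=\Phi(\mathcal S),\qquad\mathcal S=\{Z\in\mathcal V:\ Z\succeq0,\ \tr Z=1\}.
\]
Here $\mathcal V$ is a linear space of symmetric $N\times N$ matrices that contains a positive definite matrix, all its elements are block diagonal with the same blocks of order at most $b$, and $\Phi:\mathcal V\to\R^n$ is linear.
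\end{definition}

A bounded, strictly feasible semidefinite program takes this form after one adds a slack variable for the trace and homogenizes. Linear programs have $b=1$. Second-order cones split into cones of positive semidefinite $2\times2$ matrices, so second-order cone programs have $b=2$ \cite{BN}. In particular, intersecting with $\cB$ costs $O(n)$ blocks of order two. Adding redundant blocks if necessary, we assume $N\ge\max(n,3)$.

An algorithm runs in \emph{time $N^{O(k)}$} if it performs $N^{O(k)}$ arithmetic operations, eigendecompositions and calls to a semidefinite solver, each of size $N^{O(k)}$. As is customary for recovery guarantees, we treat these primitives as exact and do not track bit complexity.

\section{Regularization examples}

\begin{itemize}
\item \textbf{Piecewise constant images.} Isotropic and anisotropic total variation have $N=O(n)$ and $b=2$. For a square image whose gradient has $s$ nonzero entries, the decay of Haar coefficients used in \cite{NW} gives $m_0=O(s\log^3n)$.

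\item \textbf{Analysis sparsity and shape constraints.} The regularizer $\|Dz\|_1$ has $b=2$ for an arbitrary matrix $D$, however coherent. So do sums of norms over overlapping groups, and bounds, monotonicity or Lipschitz constraints on a graph. The same holds for any polytope with a small linear lift, even one with exponentially many vertices and facets.

\item \textbf{Spectral structure.} Nuclear norms of linear images of $z$, such as Hankel matrices, and the atomic norm for off-grid frequencies \cite{TBSR} have descriptions of polynomial size with large blocks.
\end{itemize}
Sums, maxima and infimal convolutions of these regularizers again have descriptions of polynomial size \cite{BN}. Several kinds of prior knowledge can therefore be combined without designing a new algorithm.

\section{Theoretical results}

In this section $k$ is an integer with $1\le k\le\lceil\log N\rceil$. It trades time against measurements.

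\subsection{Exact recovery from phaseless measurements}

\begin{theorem}[Square law]\label{main}
Let $\|x\|=1$, and let $\cR$ be a convex function such that $\cK\cap\cB$ has a description of size $N$ and block size $b$. Assume
\begin{equation}\label{mmain}
m\ge C\,k\,b^{6/k}\,m_0^2\log^6N .
\end{equation}
Given the description and the data \eqref{meas}, the algorithm of Section \ref{alg} computes in time $N^{O(k)}$ a vector $\hat z$ with the following property. With probability at least $1-1/N-9e^{-cm}$, one of the two runs of \eqref{pwf} started from $z_0=\mathcal P_{\cK}(\pm\hat z)$ obeys
\[
\|z_\tau-x\|\le(2/3)^\tau\qquad\text{for all }\tau\ge0 .
\]
\end{theorem}

If $\cR$ is even, for example a seminorm, the two runs are mirror images, so either one recovers $x$ up to sign. The three rows of the table in the introduction correspond to $k=1$, to $k=\min(\lceil7/\epsilon\rceil,\lceil\log N\rceil)$, and to $k=\lceil\log N\rceil$.

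\subsection{Initialization under noise and model error}

The initialization works in a more general model. Let $u$ be a unit vector. We observe independent copies $(a_r,\psi_r)$ of a pair $(a,\psi)\in\R^n\times[-1,1]$ such that
\begin{equation}\label{model}
a=\xi u+(I-uu^T)g,\qquad \E e^{\xi^2/8}\le2,\qquad\kappa:=\E\,\psi(\xi^2-1)>0,
\end{equation}
where $g$ is independent of $(\xi,\psi)$. Phase retrieval is the case $u=x$ and $\psi=\mathbf 1\{y>1\}$, for which $\kappa>0.48$. Noisy or quantized measurements only change $\kappa$, as long as it stays positive. Principal component analysis with covariance $I+\kappa uu^T$, $\kappa\le1$, is the case $\psi=1$.

\begin{theorem}\label{init}
Let $\cT\subset\cB$ have a description of size $N$ and block size $b$. Let $0<\eta\le1/8$ and suppose $\max_{z\in\cT}\ip uz\ge1-\eta$. In the model \eqref{model}, assume
\[
m\ge C\,\frac{k\,b^{6/k}\,w(\cT)^4\log^6N}{\kappa^2\eta^2}.
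\]
Then the algorithm of Section \ref{alg} runs in time $N^{O(k)}$, and with probability at least $1-1/N$ its output obeys $\min_\pm\|\hat z\pm u\|^2\le12\eta$.
\end{theorem}

The algorithm does not need to know $w(\cT)$, $\kappa$ or $\eta$. Three remarks follow.

\emph{The exponent is conditionally optimal.} For $\cT=\cB\cap\{\|z\|_1\le\sqrt s\}$ the bound is $s^2/\kappa^2$ up to logarithms. A smaller power of $w(\cT)$ would beat the planted clique barrier for sparse principal component analysis \cite{BR13,BB19}. A smaller power of $m_0$ in \eqref{mmain} would break the $s^2$ barrier for noiseless sparse phase retrieval.

\emph{The norm of $x$ need not be known.} Let $\nu^2$ be $1+\eta$ times the average of the $y_r$ over a separate batch. With high probability $(1-\eta)\nu\le\|x\|\le\nu$. Theorem \ref{init} then applies with $u=x/\|x\|$, $\cT=(\cK/\nu)\cap\cB$ and $\psi=\mathbf 1\{y>\nu^2\}$.

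\emph{Nonconvex regularizers are allowed.} Theorem \ref{local} does not need convexity. For a nonconvex $\cR$, one can initialize with any relaxation $\cT\ni x$ that has a description, at the cost given in Theorem \ref{init}.

\subsection{Low-degree forms that cover a semidefinite set}

A \emph{form} of degree $j$ is a homogeneous polynomial $p(v)=\sum_{\mathbf i\in[n]^j}p_{\mathbf i}v_{i_1}\cdots v_{i_j}$. We identify it with its symmetric coefficient tensor and put $\|p\|^2=\sum_{\mathbf i}p_{\mathbf i}^2$. The geometric fact behind our results is the following.

\begin{theorem}[Covering theorem]\label{cover}
Let $\cT\subset\cB$ have a description of size $N$ and block size $b$, and put
\begin{equation}\label{mu}
\mu=C\,w(\cT)\,b^{3/(2k)}\log N .
\end{equation}
From the description one can compute, in time $N^{O(k)}$, a list $\mathcal F$ of at most $2k(N^2+1)$ forms of degrees between $1$ and $2k$ with the following property. For every unit vector $u$ with $\max_{z\in\cT}\ip uz\ge1/2$, some $p\in\mathcal F$ obeys
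\begin{equation}\label{large}
|p(u)|>\mu^{-\deg p}\,\|p\| .
\end{equation}
\end{theorem}

For $s$-sparse unit vectors, the coordinate functions form such a list, because some $|u_i|$ is at least $s^{-1/2}$. For rank-one matrices $U$, the entries of $(UU^T)^k$ play this role. The theorem produces a list for every semidefinite set.

\subsection{The algorithm}\label{alg}

Compute the list $\mathcal F$ for $\cT$; in Theorem \ref{main}, $\cT=\cK\cap\cB$. Enlarge the list by all its \emph{slices}, that is, all tensors of order at least one obtained from a member by fixing some of its indices.

Let $J=\lceil\log_2(2N)\rceil$, and split the samples into $(2k+1)J+1$ batches of equal size $m'$. Each batch gives a matrix
\begin{equation}\label{W}
W=\frac1{m'}\sum_{r\in\text{batch}}\psi_r(a_ra_r^T-I).
\end{equation}
Run the following round $J$ times, each time with fresh matrices $W_1,\dots,W_{2k+1}$.
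\begin{enumerate}
\item \textbf{Contract.} For each $p$ in the list, of degree $j$ say, form the symmetric $n\times n$ matrix
\[
Q_{st}=\sum_{\mathbf i,\mathbf i'\in[n]^{j-1}}p_{\mathbf is}\,p_{\mathbf i't}\prod_{l=1}^{j-1}(W_l)_{i_li'_l}.
\]
\item \textbf{Restrict.} For each $Q$ and each $d\le n$, let $\Pi_d$ project onto $d$ eigenvectors of $Q$ with the largest absolute eigenvalues. Find a unit vector $v$ in the range of $\Pi_d$ that maximizes $v^TW_{2k}v$.
\item \textbf{Round.} For each $v$ and each sign, record as a candidate a maximizer of $\pm z^TW_{2k+1}v$ over $z\in\cT$.
\end{enumerate}
Finally, output the candidate $\hat z$ that maximizes $z^TWz$, where $W$ comes from the last batch. There are $N^{O(k)}$ candidates, and the total time is $N^{O(k)}$.

\subsection{Projections alone are not enough}

The iteration \eqref{pwf} sees the regularizer only through $\mathcal P_{\cK}$, whereas our algorithm looks inside its description. This difference cannot be removed.

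\begin{proposition}\label{oracle}
Let $n\ge C$, $1\le t\le cn/\log n$ and $m\le cn/\log^2n$. There are norms $\cR_x$, $x\in\R^n$, such that $m_0\le Ct\log n$ for the pair $(\cR_x,x)$ whenever $\|x\|\ge1/2$, and such that the following holds. Let $x\sim\mathcal N(0,I/n)$ and $\cR=\cR_x$. Any algorithm that sees the data \eqref{meas} and makes at most $e^t$ calls to $\mathcal P_{\cK}$ outputs a vector $\hat z$ with
\[
|\ip{\hat z}x|\le\sqrt{Ct\log n/n}\;\|\hat z\|,
\]
except with probability $4e^{-t}+C/n$.
\end{proposition}

With $t=\log^2n$ we have $m_0=O(\log^3n)$, yet polynomially many projections are useless below $cn/\log^2n$ measurements. The proof is in Appendix \ref{app}.

\section{Discussion and prior art}

\paragraph{Structured phase retrieval.}
Efficient recovery of sparse signals from about $s^2\log n$ Gaussian measurements goes back to \cite{LV,NJS,CLM}. It has been extended to block and tree sparsity and to decaying coefficients \cite{JH}, and recently to approximately sparse signals \cite{CM}. For these structures the specialized algorithms are faster than ours, and their bounds are sharper. Limitations of the natural convex relaxations are proved in \cite{LV,OJFEH}.

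The guarantees we know for \emph{general} structures assume a starting point or an anchor vector \cite{Sol,BR19}, assume that a constrained nonconvex problem can be solved \cite{LGS}, or change the measurement distribution \cite{BR15}. Global results are also available for random generative networks \cite{HLV}. For principal component analysis, statistical rates under general constraints are given in \cite{CLM21}, and cone constraints are studied in \cite{DMR}. We are not aware of an earlier efficient algorithm, for either problem, whose guarantee covers even all constraints given by linear programs. The paper \cite{Sol} announces a global result at $m\gtrsim m_0\log n$. By Proposition \ref{oracle}, no method that uses only projections can achieve this for all convex regularizers.

\paragraph{Sources of the technique.}
Representing a lift by its dual certificates is due to Yannakakis \cite{Yan} and to Gouveia, Parrilo and Thomas \cite{GPT}. Our rescaling of the certificates is of the kind introduced in \cite{BDP}. Lee, Raghavendra and Steurer \cite{LRS} approximated certificates by low-degree squares. The square-plus-variance recursion in Lemma \ref{sos} is due to Kothari and Lin \cite{KL}; we only move it from the hypercube to Gaussian space and track a different norm. Pelleriti and Pokutta \cite{PP} obtain lower bounds by evaluating a slack polynomial at the solution's own string, where it is negative. The same mechanism appears in Lemma \ref{sound}. Fawzi \cite{Faw} relates Gaussian width to the size of linear lifts, and Hopkins et al.\ \cite{HKPRSS} convert sum-of-squares distinguishers into spectral ones.

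These works prove size lower bounds or concern testing. The new steps here are to compute the approximation error and use it as a list of statistics that covers every signal, and to pass from such a statistic to recovery.

\paragraph{What remains open.}
For large blocks we obtain polynomial time or a polylogarithmic overhead, but not both at once. We have not optimized the logarithms, and the algorithm is not meant to be practical. The square law is an upper bound, and particular structures can be much easier.

\section{Proofs}

\subsection{Polynomials and Gaussian shifts}

Matrices carry the Frobenius norm unless we write $\|\cdot\|_{\rm op}$. A scalar or matrix polynomial has a unique expansion $P(v)=\sum_jP_j[v^{\otimes j}]$ with symmetric tensors $P_j$. We put $\|P\|^2=\sum_j\|P_j\|^2$. Since symmetrization does not increase the norm, $\|PP'\|\le\|P\|\|P'\|$ for homogeneous $P$ and $P'$.

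A matrix polynomial is a \emph{sum of squares} of degree at most $2k$ if it equals $\sum_lF_l(v)^TF_l(v)$ with $\deg F_l\le k$. This holds if and only if it has a positive semidefinite Gram matrix. It is therefore a semidefinite constraint, and it is preserved by averaging.

For a measurable $f$ of polynomial growth, write $\E f(g+v)=\sum_jf_j[v^{\otimes j}]$. The $f_j$ are the Hermite coefficients of $f$, and Parseval's identity reads
\begin{equation}\label{parseval}
\sum_{j\ge0}j!\,\|f_j\|^2=\E\|f(g)\|^2 .
\end{equation}
For $0<\rho\le1$ define the Taylor polynomial
\[
(\mathsf T_\rho f)(v)=\sum_{j\le2k}\rho^jf_j[v^{\otimes j}].
\]
By \eqref{parseval}, $\|\mathsf T_\rho f\|^2\le\E\|f(g)\|^2$.

\begin{lemma}[after \cite{KL}]\label{sos}
Let $\Lambda$ be a measurable map from $\R^n$ to symmetric matrices of order at most $b$, with $0\preceq\Lambda\preceq MI$ and $\E\Lambda(g)\preceq I$. Let $L\ge1$ be an integer and $0<\rho\le(2L)^{-1/2}$. Then there is a sum of squares $S$ of degree at most $2k$ with
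\[
\|S-\mathsf T_\rho\Lambda\|\le16Lb\,(\rho\sqrt{2L})^{k+1}+4^{-L}M\sqrt b .
\]
\end{lemma}

\begin{proof}
Let $(\mathsf Pf)(z)=\E f(z+g/\sqrt{2L})$, and define
\[
R_0=\Lambda,\qquad F_l=\mathsf P(R_l^{1/2}),\qquad R_{l+1}=\mathsf PR_l-F_l^2 .
\]
The matrix $R_{l+1}(z)$ is the variance $\E X^2-(\E X)^2$ of $X=R_l^{1/2}(z+g/\sqrt{2L})$. It lies between $0$ and $\E(X-\gamma I)^2$ for every scalar $\gamma$. Taking $\gamma=2^{-l-1}\sqrt M$ shows by induction that $0\preceq R_l\preceq4^{-l}MI$. Telescoping gives
\begin{equation}\label{tele}
\E\Lambda(g+v)=\mathsf P^{2L}\Lambda(v)=\sum_{l<L}\E\,F_l(\zeta_l+v)^2+\mathsf P^LR_L(v),
\qquad\zeta_l\sim\mathcal N\Big(0,\tfrac{2L-l-1}{2L}I\Big).
\end{equation}
Also $R_{l+1}\preceq\mathsf PR_l$, so $\E\,\mathsf PR_l(\zeta_l)=\mathsf P^{2L-l}R_l(0)\preceq\E\Lambda(g)\preceq I$.

Write $F_l(z+v)=\sum_jF_{l,j}(z)[v^{\otimes j}]$. Applying \eqref{parseval} to $g\mapsto R_l^{1/2}(z+g/\sqrt{2L})$ gives
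\begin{equation}\label{Fj}
\|F_{l,j}(z)\|^2\le\frac{(2L)^j}{j!}\tr\mathsf PR_l(z),\qquad\text{hence}\qquad
\E\|F_{l,j}(\zeta_l)\|^2\le\frac{(2L)^jb}{j!}.
\end{equation}
In particular each derivative of $F_l$ is bounded, so we may differentiate \eqref{tele} under the expectation. Set
\[
S(v)=\sum_{l<L}\E\Big(\sum_{j\le k}\rho^jF_{l,j}(\zeta_l)[v^{\otimes j}]\Big)^2 .
\]
Replace $v$ by $\rho v$ in \eqref{tele} and take Taylor polynomials of degree $2k$. The sum over $l$ gives $S$ together with the terms
\[
\rho^{i+j}\,\E\,F_{l,i}(\zeta_l)[v^{\otimes i}]\,F_{l,j}(\zeta_l)[v^{\otimes j}],\qquad i+j\le2k,\quad\max(i,j)>k.
\]
By Cauchy--Schwarz and \eqref{Fj}, each has norm at most $b(\rho\sqrt{2L})^{k+1}/\sqrt{i!\,j!}$. Since $\sum_j1/\sqrt{j!}<4$, they contribute at most $16Lb(\rho\sqrt{2L})^{k+1}$ in total. The last term of \eqref{tele} gives $\mathsf T_{\sqrt2\rho}f$ with $f(g)=R_L(g/\sqrt2)$, whose norm is at most $4^{-L}M\sqrt b$.
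\end{proof}

\subsection{Proof of the covering theorem (Theorem \ref{cover})}

Write $w=w(\cT)$. For $\lambda\ge1$ consider the following feasibility problem $(\mathrm P_\lambda)$. The unknowns are a matrix $Y\succeq0$, symmetric matrix polynomials $S$ and $D$, and a scalar polynomial $q$. The matrices have the block pattern of $\mathcal V$, the polynomials have degree at most $2k$, and $S$ is a sum of squares. The constraints are
\begin{align}
&\ip YZ=\tr Z &&(Z\in\mathcal V),\label{Pa}\\
&\ip{S(v)-D(v)}Z=(1+q(v))\tr Z-\lambda^{-1}\ip v{\Phi(Z)}&&(Z\in\mathcal V,\ v\in\R^n),\label{Pb}\\
&\|q\|\le\tfrac12,\qquad\sum_{\mathbf i}D_{\mathbf i}Y^{-1}D_{\mathbf i}\preceq\tfrac1{4b}Y.\label{Pc}
\end{align}
Here $D_{\mathbf i}$, for $\mathbf i\in\bigcup_{j\le2k}[n]^j$, are the matrix coefficients of $D$. The last inequality is meant in its Schur complement form
\[
\begin{pmatrix}Y/(4b)&\mathbf D\\\mathbf D^T&I\otimes Y\end{pmatrix}\succeq0,
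\]
where $\mathbf D$ is the block row of all the $D_{\mathbf i}$. This forces their ranges to lie in the range of $Y$, and inverses of $Y$ are taken on that range. Thus $(\mathrm P_\lambda)$ is a semidefinite program of size $N^{O(k)}$.

\begin{lemma}[Every solution gives a list]\label{sound}
Given a solution of $(\mathrm P_\lambda)$, let $\tilde D=Y^{-1/2}DY^{-1/2}$. Let $\mathcal F$ consist of the homogeneous parts of positive degree of $q$ and of the entries of $\tilde D$. If $u$ is a unit vector with $\max_{z\in\cT}\ip uz\ge1/2$, then some $p\in\mathcal F$ has $|p(u)|>(12\lambda)^{-\deg p}\|p\|$.
\end{lemma}

\begin{proof}
By \eqref{Pc}, $\sum_{\mathbf i}\tilde D_{\mathbf i}^2\preceq I/(4b)$. Taking the trace over one block shows that every diagonal block of $\tilde D$ is a polynomial of norm at most $1/2$.

Choose $Z\in\mathcal S$ with $\ip u{\Phi(Z)}\ge1/2$, and let $v=6\lambda u$. By \eqref{Pa}, the positive semidefinite matrix $Y^{1/2}ZY^{1/2}$ has trace one, so $\ip{D(v)}Z\le\|\tilde D(v)\|_{\rm op}$. Since $S(v)\succeq0$, \eqref{Pb} gives
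\[
0\le\ip{S(v)}Z\le1+q(v)-3+\|\tilde D(v)\|_{\rm op}.
\]
Hence there is a polynomial $P$, equal to $q$ or to a diagonal block of $\tilde D$, with $\|P\|\le1/2$ and $\|P(v)\|\ge1$. If the conclusion failed, we would have $\|P_j[u^{\otimes j}]\|\le(12\lambda)^{-j}\|P_j\|$ for all $j\ge0$. Then
\[
\|P(v)\|\le\sum_j2^{-j}\|P_j\|\le\sqrt{4/3}\,\|P\|<1,
\]
a contradiction.
\end{proof}

\begin{lemma}[Small width gives a solution]\label{complete}
The problem $(\mathrm P_\lambda)$ is feasible for all $\lambda\ge\lambda_0:=Cw\,b^{3/(2k)}\log N$.
\end{lemma}

\begin{proof}
\emph{Dual certificates.} Let $H(g)=1+\max_{z\in\cT}|\ip gz|$. This function is $1$-Lipschitz with mean $w\ge1$. By Gaussian concentration, $\operatorname{Var}H\le1$ and $\E(H/w)^4\le C$.

For each $g$, the functional $Z\mapsto H(g)\tr Z-\ip g{\Phi(Z)}$ is nonnegative on the positive semidefinite elements of $\mathcal V$. As $\mathcal V$ contains a positive definite matrix, semidefinite duality represents it as $\ip{\Lambda_0(g)}Z$ with a block diagonal $\Lambda_0(g)\succeq0$. We take the representative of least norm, which is measurable in $g$.

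\emph{Rescaling.} Let $Z_*\succ0$ maximize the determinant over $\mathcal S$, and put $Y_0=Z_*^{-1}/N$. By first-order optimality, $\ip{Y_0}Z=\tr Z$ on $\mathcal V$. Moreover
\[
\tr(Y_0^{-1}\Lambda_0(g))=N\ip{\Lambda_0(g)}{Z_*}\le2NH(g),\qquad\text{so}\qquad\Lambda_0(g)\preceq2NH(g)Y_0 .
\]
Define
\[
\Lambda(g)=\frac{\Lambda_0(g)+H(g)Y_0}{2w},\qquad Y=\E\Lambda(g),\qquad\tilde\Lambda=Y^{-1/2}\Lambda Y^{-1/2}.
\]
Then $Y\succeq Y_0/2\succ0$, and therefore $\E\tilde\Lambda=I$ and $0\preceq\tilde\Lambda\preceq3N(H/w)I$. For $Z\in\mathcal V$ we have
\begin{equation}\label{slack}
\ip{\Lambda(g)}Z=\frac{H(g)}w\tr Z-\frac{\ip g{\Phi(Z)}}{2w}.
\end{equation}
Taking expectations proves \eqref{Pa}.

\emph{Approximation.} Put $\rho=2w/\lambda$, and fix a diagonal block $\Gamma$ of $\tilde\Lambda$. Let $\Gamma'=\Gamma\,\mathbf 1\{H\le Kw\}$ with $K=CN^2$. Since $b\le N$,
\[
\|\mathsf T_\rho(\Gamma-\Gamma')\|^2\le\E\|\Gamma-\Gamma'\|^2\le\frac{9N^2b\,\E(H/w)^4}{K^2}\le\frac1{64b}.
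\]
Apply Lemma \ref{sos} to $\Gamma'$ with $M=3NK$, and with $L=O(\log N)$ so large that $4^{-L}M\sqrt b\le1/(8\sqrt b)$. The first error term in that lemma is at most $1/(4\sqrt b)$ as soon as
\[
\rho\le(2L)^{-1/2}\,(64Lb^{3/2})^{-1/(k+1)} .
\]
Because $k\ge1$, the right side is at least $c\,b^{-3/(2k)}/\log N$. So this condition holds for $\lambda\ge\lambda_0$. Doing this for all blocks, we obtain a block diagonal sum of squares $\tilde S$ such that every block of $\tilde D:=\tilde S-\mathsf T_\rho\tilde\Lambda$ has norm at most $1/(2\sqrt b)$. In particular $\sum_{\mathbf i}\tilde D_{\mathbf i}^2\preceq I/(4b)$.

\emph{The solution.} Set
\[
S=Y^{1/2}\tilde SY^{1/2},\qquad D=Y^{1/2}\tilde DY^{1/2},\qquad q=w^{-1}\mathsf T_\rho H-1 .
\]
Then $S-D=\mathsf T_\rho\Lambda$, and applying $\mathsf T_\rho$ to \eqref{slack} gives \eqref{Pb}. The matrix inequality in \eqref{Pc} was just shown. Finally, $q$ has no constant term, so \eqref{parseval} gives $\|q\|\le\rho\sqrt{\operatorname{Var}H}/w\le1/2$.
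\end{proof}

To prove Theorem \ref{cover}, solve $(\mathrm P_\lambda)$ for $\lambda=1,2,4,\dots$ until it is feasible. By Lemma \ref{complete} this stops at some $\lambda\le2\lambda_0$. That takes $O(\log N)$ attempts, since $w\le1+\sqrt n$. Lemma \ref{sound} then gives \eqref{large} with $\mu=24\lambda_0$.\hfill$\square$

\subsection{Concentration for one batch}

In the model \eqref{model}, the matrix \eqref{W} has mean $\kappa uu^T$. Write $W=\kappa uu^T+\Delta$, and note that $\kappa\le C$.

\begin{lemma}\label{conc}
There is a numerical constant $C_0$ such that, with $\sigma^2=C_0/m'$, the following hold.
\begin{enumerate}
\item[(i)] $\E\ip\Delta B^2\le\sigma^2\|B\|^2$ for every matrix $B$.
\item[(ii)] Let $\Pi$ be a fixed orthogonal projection of rank $d$, let $t\ge1$, and let $m'\ge d+t$. Then $\|\Pi\Delta\Pi\|_{\rm op}\le C\sqrt{(d+t)/m'}$ with probability at least $1-2e^{-t}$.
\item[(iii)] $\E\max_{z\in\cT}|z^T\Delta v|\le Cw(\cT)/\sqrt{m'}$ for every fixed unit vector $v$.
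\end{enumerate}
\end{lemma}

\begin{proof}
(i) In an orthonormal basis starting with $u$ we have $a=(\xi,g')$ with $g'$ standard Gaussian. Then $a^TBa-\tr B$ is the sum of $B_{11}(\xi^2-1)$, of $\xi$ times a linear form in $g'$, and of a centered quadratic form in $g'$. Each of the three has second moment at most $C\|B\|^2$. Now use $|\psi|\le1$ and the independence of the samples.

(ii) For a fixed unit vector $z$, the quantity $z^T\Delta z$ is an average of $m'$ independent centered variables with bounded sub-exponential norm. Apply Bernstein's inequality and take a union bound over a $1/4$-net of size $9^d$ of the unit sphere in the range of $\Pi$ \cite[Sections 2.8 and 4.4]{Ver}.

(iii) Let $\Pi$ project onto the span of $u$ and $v$. By (i), $\E\|\Pi\Delta v\|^2\le2\sigma^2$. The other component is
\[
(I-\Pi)\Delta v=\frac1{m'}\sum_r\psi_r\ip{a_r}v\,(I-\Pi)a_r .
\]
Conditionally on all the $\psi_r$ and $\Pi a_r$, it is distributed as $\gamma(I-\Pi)g$, where $\gamma^2=m'^{-2}\sum_r\psi_r^2\ip{a_r}v^2$ has mean at most $C/m'$. By Jensen's inequality, $\E\max_{z\in\cT}|\ip{(I-\Pi)g}z|\le w(\cT)$.
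\end{proof}

\subsection{Analysis of the initialization (Theorem \ref{init})}

By \eqref{mu} and the assumption on $m$, the batch size satisfies
\begin{equation}\label{batch}
m'\ge\frac{C\mu^4\log N}{\kappa^2\eta^2},
\end{equation}
where $C$ can be taken as large as we wish. We show that each round, with probability at least $1/2$, records a candidate $z$ with $\ip zu\ge1-2\eta$. Each step uses fresh batches, so we may condition on the earlier steps.

\subsubsection{A form of least degree}

By Theorem \ref{cover}, the enlarged list contains a form that satisfies \eqref{large}. Let $p$ be one of least degree $j$. Rescaling $p$ does not affect the algorithm, so assume $\|p\|=1$. Let $\beta_i$ be the norm of the tensor obtained by contracting $i$ indices of $p$ with $u$.

For $1\le i<j$, we have $\beta_i^2=\sum_{p'}p'(u)^2$, where $p'$ runs over the $n^{j-i}$ slices obtained by fixing the last $j-i$ indices. By minimality, none of these slices satisfies \eqref{large}. Their squared norms sum to one. Therefore
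\begin{equation}\label{beta}
\beta_i\le\mu^{-i}\quad(0\le i<j),\qquad\beta_j=|p(u)|>\mu^{-j}.
\end{equation}

\subsubsection{From the form to a matrix}

Let $Q$ be the matrix built from $p$ in step 1. We claim that with probability at least $0.8$,
\begin{equation}\label{Qgood}
Q\ne0\qquad\text{and}\qquad u^TQu\ge\frac{\|Q\|}{8\mu^2}.
\end{equation}
Substitute $W_l=\kappa uu^T+\Delta_l$ and expand $Q=\sum_{I\subset[j-1]}Q_I$, where $Q_I$ uses $\Delta_l$ exactly for $l\in I$. The $\Delta_l$ are independent and centered, so distinct terms are orthogonal in $L^2$. By Lemma \ref{conc}(i), the covariance operator of $\bigotimes_{l\in I}\Delta_l$ has norm at most $\sigma^{2|I|}$. With $i=j-1-|I|$, this gives
\[
\E\|Q_I\|^2\le\kappa^{2i}\sigma^{2|I|}\beta_i^4,\qquad
\E(u^TQ_Iu)^2\le\kappa^{2i}\sigma^{2|I|}\beta_{i+1}^4 .
\]
Put $\theta=\kappa^2/\mu^4$. Since $j\le2k\le4\log N$, \eqref{batch} gives $j\sigma^2\le\theta/100$. Hence $(\theta+\sigma^2)^{j-1}\le1.02\,\theta^{j-1}$. Summing over $I$ and using \eqref{beta}, we obtain
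\begin{align*}
\E\|Q\|^2&\le(\theta+\sigma^2)^{j-1}\le1.02\,\theta^{j-1},\\
\E\,u^TQu&=\kappa^{j-1}\beta_j^2\ge\mu^{-2}\theta^{(j-1)/2},\\
\operatorname{Var}(u^TQu)&\le\mu^{-4}\big((\theta+\sigma^2)^{j-1}-\theta^{j-1}\big)\le0.02\,\mu^{-4}\theta^{j-1}.
\end{align*}
Only nonempty $I$ enter the variance, and for them $i+1<j$, so the upper bounds in \eqref{beta} apply.

By Chebyshev's inequality, $u^TQu\ge\frac12\mu^{-2}\theta^{(j-1)/2}$ except with probability $0.08$. By Markov's inequality, $\|Q\|\le4\theta^{(j-1)/2}$ except with probability $0.07$. This proves \eqref{Qgood}.

\subsubsection{From the matrix to a correlated direction}

Let $s_1\ge\dots\ge s_n$ be the absolute eigenvalues of $Q$, with $s_{n+1}=0$. Let $\ell=1+\log n$ and $\chi=\max_d\|\Pi_du\|^2/\sqrt d$. Summation by parts and Cauchy--Schwarz give
\[
u^TQu\le\sum_d(s_d-s_{d+1})\|\Pi_du\|^2\le\chi\sum_ds_d\big(\sqrt d-\sqrt{d-1}\big)\le\chi\sqrt\ell\,\|Q\|.
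\]
So on the event \eqref{Qgood} there is a $d$ with
\[
\|\Pi_du\|^2\ge\frac{\sqrt d}{8\mu^2\sqrt\ell}.
\]
In particular $d\le64\mu^4\ell$, so $m'\ge d+3$. By Lemma \ref{conc}(ii) with $t=3$ and by \eqref{batch}, with probability at least $0.9$,
\[
\|\Pi_d\Delta_{2k}\Pi_d\|_{\rm op}\le C\sqrt{d/m'}\le\tfrac14\kappa\|\Pi_du\|^2 .
\]
Comparing the maximizer $v$ of step 2 with $\Pi_du/\|\Pi_du\|$ then yields
\begin{equation}\label{alpha}
\alpha^2:=\ip vu^2\ge\tfrac12\|\Pi_du\|^2\ge\frac1{16\mu^2\sqrt\ell}.
\end{equation}

\subsubsection{Rounding and selection}

Take $\alpha>0$. For one choice of sign, $\pm W_{2k+1}v=\kappa\alpha u\pm\Delta_{2k+1}v$. By Lemma \ref{conc}(iii) and Markov's inequality, with probability at least $0.9$,
\[
\max_{z\in\cT}|z^T\Delta_{2k+1}v|\le\frac{Cw(\cT)}{\sqrt{m'}}\le\frac{\kappa\alpha\eta}2 .
\]
The second inequality follows from \eqref{batch}, \eqref{alpha} and $w(\cT)\le\mu$. On this event the candidate $z$ of step 3 obeys
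\[
\ip zu\ge\max_{z'\in\cT}\ip{z'}u-\eta\ge1-2\eta .
\]
A round thus succeeds with probability at least $0.8\cdot0.9^2>1/2$. The rounds are independent, so all of them fail with probability at most $2^{-J}\le1/(2N)$.

There are at most $N^{Ck}$ candidates. They lie in $\cB$ and are independent of the last batch. Apply Lemma \ref{conc}(ii) with $d=1$ and $t=Ck\log N$, and take a union bound. Since $\mu\ge\log N$, \eqref{batch} shows that with probability at least $1-1/(2N)$, every candidate obeys $|z^T\Delta z|\le\kappa\eta$. The output then satisfies
\[
\ip{\hat z}u^2\ge(1-2\eta)^2-2\eta\ge1-6\eta .
\]
As $\|\hat z\|\le1$, we conclude that $\min_\pm\|\hat z\pm u\|^2\le2-2|\ip{\hat z}u|\le12\eta$.\hfill$\square$

\subsection{Proof of the square law (Theorem \ref{main})}

Apply Theorem \ref{init} with $u=x$, $\cT=\cK\cap\cB$, $\psi_r=\mathbf 1\{y_r>1\}$ and $\eta=\epsilon_0^2/48$. Here $\kappa=\sqrt{2/(\pi e)}$ and $\eta$ are numerical constants. By \eqref{wm0}, condition \eqref{mmain} implies the hypothesis of that theorem. So with probability at least $1-1/N$, one of $\pm\hat z$ is within $\epsilon_0/2$ of $x$. Since $x\in\cK$, its projection onto $\cK$ is within $\epsilon_0$ of $x$.

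Condition \eqref{mmain} also gives $m\ge Cm_0$. The event of Theorem \ref{local} holds for all starting points at once, so it applies to this one.\hfill$\square$

\appendix
\section{Proof of Proposition \ref{oracle}}\label{app}

Let $\varrho^2=C_1t\log n/n$ with $C_1$ a large constant, and take $c$ so small that $\varrho<1/2$. Let $\cR_x$ be the norm with unit ball $\operatorname{conv}(\{\pm x\}\cup\varrho\cB)$. If $\|x\|\ge1/2$, this ball equals $\cK$, and the descent cone is generated by $\varrho\cB-x$. A unit vector in this cone has a component of norm at most $2\varrho$ orthogonal to $x$. Hence $m_0\le(1+2\varrho\sqrt n)^2\le Ct\log n$.

\emph{The posterior of $x$ is sub-Gaussian.} Let $A$ have rows $a_r$, and put $\bar y=20\log n$. Standard bounds on Gaussian variables and singular values \cite{Ver} show that, except with probability $C/n$, we have $\max_ry_r\le\bar y$ and all singular values of $A/\sqrt n$ lie within $c'/\log n$ of one. Here $c'$ can be made small by decreasing $c$. On this event we can write $(AA^T/n)^{-1}=\gamma I-G$ with a scalar $\gamma$ and $0\prec G\preceq I/(2\bar y)$.

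Given $(A,y)$, the vector $s=Ax$ has law proportional to $\exp(s^TGs/2)$ on $\prod_r\{\pm\sqrt{y_r}\}$. We use the Gaussian decomposition of such measures, as in \cite{BBo}. Let $\phi\sim\mathcal N(0,G)$ and $V(\phi)=\sum_r\log\cosh(\sqrt{y_r}\phi_r)$, so that $0\preceq\nabla^2V\preceq\bar yI$. Then
\[
\E\big[e^{\ip hs}\mid A,y\big]=\frac{\E e^{V(\phi+h)}}{\E e^{V(\phi)}}\le e^{\bar y\|h\|^2/2}\int e^{\ip{\nabla V}h}\,d\pi,
\]
where $\pi$ is the law of $\phi$ tilted by $e^V$. The potential of $\pi$ has Hessian at least $G^{-1}-\bar yI\succeq\bar yI$. The function $\ip{\nabla V}h$ is odd and $\bar y\|h\|$-Lipschitz. By concentration for strongly log-concave measures \cite{Led}, the integral is at most $e^{\bar y\|h\|^2/2}$.

Now $x=A^+s+x_\perp$, where $\|A^+\|_{\rm op}^2\le4/n$. Given $A$, the vector $x_\perp$ is independent of $s$ and is centered Gaussian with covariance at most $I/n$. It follows that
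\[
\E\big[e^{\ip vx}\mid A,y\big]\le\exp\big(C\|v\|^2\log n/n\big)\qquad\text{for all }v.
\]
For $C_1$ large, any $v$ determined by $(A,y)$ therefore obeys $|\ip vx|\le\varrho\|v\|$, except with conditional probability $2e^{-2t}$.

\emph{The oracle reveals nothing.} Suppose $\|x\|\ge1/2$ and $|\ip vx|\le\varrho\|v\|$ with $v\neq0$. Then $\varrho v/\|v\|$ maximizes $\ip v\cdot$ over $\cK$, so $\mathcal P_{\cK}(v)=\mathcal P_{\varrho\cB}(v)$. Fix the internal randomness of the algorithm, and run it with the oracle $\mathcal P_{\varrho\cB}$. Its queries and its output are at most $e^t+1$ vectors determined by $(A,y)$. Except with probability $4e^{-t}+C/n$, all of them obey $|\ip vx|\le\varrho\|v\|$, and $\|x\|\ge1/2$. In that case the run with the true oracle is identical.\hfill$\square$

\end{document}
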